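\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal C}
\newcommand{\tP}{\textup{(P)}}
\newcommand{\tG}{\textup{(E$_+$)}}
\newcommand{\tD}{\textup{(E$_-$)}}

\title{Classifying the Continuous Positive Costs that Guarantee\\ Approximate Equilibria in Weighted Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all classes of continuous, positive cost functions for which weighted congestion games, with arbitrary weights and strategy sets, always have constant-factor approximate pure Nash equilibria. No monotonicity is assumed. There are three types of such classes: a power-like type, a type with exponential growth at comparable rates, and a type with exponential decay at one common rate. This is the approximate counterpart of the theorem of Harks and Klimm [Math.\ Oper.\ Res., 2012] on exact equilibria.

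The classification determines the best approximation factor of every such class up to a universal polynomial. It also shows that the potential method is complete up to that loss: if a class guarantees $\alpha$-approximate equilibria, then an explicit potential, a sum of two integrals, proves that all $(2\alpha)^{O(1)}$-improvement dynamics converge.

We also obtain a converse to the unifying theorem of Giannakopoulos and Po\c{c}as [SAGT'20]. A class guarantees equilibria that are within constant factors of both stability and optimality if and only if it satisfies their goodness condition with uniform constants.
\end{abstract}

\section{Introduction}

In a weighted congestion game each player selects a set of resources, and the cost of a resource depends on the total weight of its users. When all weights are equal, Rosenthal's potential~\cite{Ros73} gives a pure Nash equilibrium whatever the costs are. When they differ, existence depends on the cost functions, and Harks and Klimm~\cite{HK12} found out exactly how. A class of continuous costs guarantees an equilibrium if and only if its members are all affine, or all of the form $ae^{\lambda x}+b$ with one common $\lambda$.

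This list is so short that attention has moved to \emph{$\alpha$-approximate} equilibria, where no player can reduce her cost by a factor larger than $\alpha$. Their existence has been proved for several families of costs, each time by an approximate potential. Giannakopoulos and Po\c{c}as~\cite{GP20} condensed these arguments into one sufficient condition. It asks, roughly, that the average of a cost function over an interval be comparable to its value at the right endpoint. They call such functions \emph{good}.

A sufficient condition does not tell us where existence ends. Which other costs guarantee approximate equilibria? Which families can be mixed in one game? Could some class guarantee constant-factor equilibria although no potential certifies any constant? We answer these questions for all classes of continuous, positive costs.

\subsection{Related Work}

Weighted games without equilibria appear in~\cite{LO01,GMV05,FKS05}, and potentials for affine and exponential costs in~\cite{FKS05,PS07}. Harks, Klimm and M\"ohring~\cite{HKM11} characterized the costs that admit exact or weighted potentials, and~\cite{HK12} showed that no other continuous costs guarantee equilibria. In the same spirit, Gopalakrishnan, Marden and Wierman~\cite{GMW14} proved that a cost sharing rule guarantees equilibria only if it induces a (generalized) potential game. All these characterizations concern exact equilibria.

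For polynomials of degree $d$ with nonnegative coefficients, approximate equilibria were shown to exist with factor $d!$~\cite{CFGS15}, then $d+1$~\cite{HKS14,CGGS19}, and then $d$~\cite{CF19}. Christodoulou et al.~\cite{CGGPW20} proved a lower bound of $\Omega(\sqrt d/\log d)$. For fair cost sharing with weights in $[1,w_{\max}]$, Chen and Roughgarden~\cite{CR09} proved an upper bound of $O(\log w_{\max})$ and a nearly matching lower bound. Closest to our work are the frameworks of Hansknecht, Klimm and Skopalik~\cite{HKS14} and of~\cite{GP20}. Both give upper bounds for general cost functions, and the former also gives tight bounds for two players. We know of no earlier converse for general classes and arbitrarily many players.

\subsection{Our Results and Techniques}

Our main result (\cref{th:main}) describes three types of classes, each with a parameter $K$. A class that guarantees $\alpha$-approximate equilibria is of one of these types with $K=(2\alpha)^{O(1)}$. Conversely, each type has a $(2K)^{O(1)}$-approximate potential. The class may be infinite and need not be closed under any operation.

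For a finite class the answer is particularly simple (\cref{th:finite}). Write $\bar c(x)=\int_0^xc$. Some constant factor is guaranteed if and only if $\bar c(x)=\Theta(xc(x))$ as $x\to0$ for every $c$ in the class, and one of the following holds as $x\to\infty$:
\begin{enumerate}
\item[(i)] every $c$ satisfies $\bar c(x)=\Theta(xc(x))$;
\item[(ii)] every $c$ satisfies $\bar c(x)=\Theta(c(x))$ or $c(x)=\Theta(1)$;
\item[(iii)] for one common $\lambda>0$, every $c$ either is $\Theta(e^{-\lambda x})$ or varies by a bounded factor on $[x,e^x]$.
\end{enumerate}
\Cref{tab} gives examples. Growth and decay are symmetric in the exact theory, but not here: $e^x$ and $e^{2x}$ can be mixed, whereas $e^{-x}$ and $e^{-2x}$ cannot.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lccc}
\toprule
& Previous Work & \multicolumn{2}{c}{Our Classification}\\
\cmidrule(lr){3-4}
Class of costs & Exact~\cite{HK12} & Constant $\alpha$ & Constant $\alpha$ and $\beta$\\
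\midrule
$\{x^{-1/2},\ \ln(1+x),\ x^3\}$ & no & yes & yes\\
$\{e^x\}$, \ $\{e^{-x}\}$ & yes & yes & no\\
$\{1,\ e^x,\ xe^x,\ e^{2x}\}$, \ $\{1,\ (2+\sin x)e^{-x}\}$ & no & yes & no\\
$\{x,\ e^x\}$, \ $\{e^{\sqrt x}\}$, \ $\{e^{x^2}\}$ & no & no & no\\
$\{e^{-x},\ e^{-2x}\}$, \ $\{xe^{-x}\}$, \ $\{1/(1+x)\}$ & no & no & no\\
\bottomrule
\end{tabular}
\caption{Which equilibria are guaranteed, by \cref{th:finite,th:pos}. Here $\beta$ bounds the ratio to the optimal social cost. The positive entries in the first row already follow from~\cite{GP20}.}
\label{tab}
\end{table}

Only the first type survives if the equilibrium must also have nearly optimal social cost (\cref{th:pos}), or if the class is invariant under rescaling the load (\cref{th:scale}). In both situations the goodness condition of~\cite{GP20} is therefore necessary.

The proof is organized around the \emph{leverage} $G(w)$, which measures how much incentive a player of weight $w$ can give to a crowd of very light players, per unit of her own cost. A crowd can in turn move players of weight $w$. If this round trip yields a gain, we repeat it in many layers and obtain a game without approximate equilibria (\cref{lem:amp}). The resulting inequality couples any two functions of the class. We then show that this inequality, together with a matching-pennies obstruction, forces one of the three types.

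Several ingredients have precedents. Mirrored resources shared by heavy and light players are used in~\cite{CGGPW20}. Players who abandon a shared resource one after another appear in~\cite{ADK08,CR09}. Scaling a player's cost by a nonlinear function of her weight comes from the potentials for exponential costs~\cite{PS07,HKM11}. The analysis uses ideas from regular variation~\cite{BGT87} and a finite form of Hyers' stability theorem~\cite{Hye41}.

Our universal exponent is large and we do not optimize it. In particular, we do not improve the known bounds for polynomial or concave costs. Our counterexamples use unrestricted weights and strategy sets.

\section{Model and Notation}

A \emph{class} $\C$ is a nonempty set of continuous functions $c:(0,\infty)\to(0,\infty)$. A \emph{$\C$-game} has finite sets of players $N$ and resources $E$. Player $i$ has a weight $w_i>0$ and a nonempty strategy set $S_i\subseteq2^E$. Resource $e$ has cost function $a_ec_e$, where $a_e>0$ and $c_e\in\C$. We write $w_I=\sum_{i\in I}w_i$. In an outcome $\mathbf s$, let $N_e(\mathbf s)$ be the set of users of $e$. The cost of player $i$ and the social cost are
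\[
C_i(\mathbf s)=\sum_{e\in s_i}a_ec_e(w_{N_e(\mathbf s)}),\qquad C(\mathbf s)=\sum_{i\in N}w_iC_i(\mathbf s).
\]
For $\alpha\ge1$, a move from $s_i$ to $s_i'$ is \emph{$\alpha$-improving} if $C_i(\mathbf s)>\alpha C_i(s_i',\mathbf s_{-i})$. An outcome with no such move is an \emph{$\alpha$-equilibrium}. It is an \emph{$(\alpha,\beta)$-equilibrium} if, in addition, its social cost is at most $\beta$ times the minimum.

Giving a resource \emph{base load} $x>0$ means adding a player of weight $x$ whose only strategy is that resource. We write $X\asymp_KY$ for $Y/K\le X\le KY$.

\subsection{Equivalent Classes}

Allowing the coefficients $a_e$ is only a convenience. The absence of $\alpha$-equilibria is expressed by finitely many strict inequalities, so we can make the coefficients of a counterexample rational, scale them to integers, and replace each resource by copies. Similarly, a resource whose cost is a conical combination of members of $\C$ can be split into several resources, as in~\cite{GP20}. Our results thus apply equally to games with costs in $\C$ itself and to games with arbitrary mixtures.

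\section{The Main Theorem}

We start with a version of the standard potential argument (see~\cite{CF19,GP20}) in which player $i$ has an arbitrary multiplier $\gamma_i$.

\begin{lemma}[Potential Method]\label{lem:pot}
Fix a $\C$-game and $R\ge1$. Suppose there are $\gamma_i>0$ and $\phi_e:2^N\to\mathbb R$ with
$\phi_e(I\cup\{i\})-\phi_e(I)\asymp_R\gamma_i\,c_e(w_I+w_i)$
for all $e$, $I$ and $i\notin I$. Then every sequence of $R^2$-improving moves is finite.
\end{lemma}
\begin{proof}
Let $\Phi(\mathbf s)=\sum_ea_e\phi_e(N_e(\mathbf s))$. If a move of $i$ leads from $\mathbf s$ to $\mathbf s'$, then
$\Phi(\mathbf s')-\Phi(\mathbf s)\le\gamma_i\,(R\,C_i(\mathbf s')-C_i(\mathbf s)/R)$.
Indeed, this holds term by term for the resources she enters or leaves, and those she keeps contribute zero on the left and a nonnegative amount on the right. So $\Phi$ decreases at every $R^2$-improving move.
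\end{proof}

\begin{definition}[Good Functions]
Let $K\ge1$ and $0<L\le\infty$. A function $c$ is \emph{$K$-good up to $L$} if
\begin{equation}\label{eq:good}
\frac1w\int_x^{x+w}c(t)\,dt\ \asymp_K\ c(x+w)\qquad\text{for all reals }x\ge0,\ 0<w\le L.
\end{equation}
For $L=\infty$ we call it \emph{$K$-good}.
\end{definition}

A $K$-good function is $(1/K,K,1/K,K)$-good in the sense of~\cite{GP20}, with their parameter $\xi=0$, for every game.

\begin{definition}[Admissible Classes]
A class $\C$ is \emph{$K$-admissible} if it is of at least one of the following types.
\begin{enumerate}
\item[\tP] Every $c\in\C$ is $K$-good.
\item[\tG] There is a finite $L>0$ such that every $c\in\C$ is $K$-good up to $L$ and, for $L\le x\le z$,
\begin{equation}\label{eq:growth}
c(x)\le Kc(z),\qquad\text{and}\qquad c(x)\ge Kc(L)\ \Longrightarrow\ c(x+L)\ge2c(x).
\end{equation}
\item[\tD] There are a finite $L>0$, a rate $\lambda\ge1/L$ and $U\in[L,\infty]$ with the following property. Put
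\begin{equation}\label{eq:gamma}
\gamma(w)=w\cdot\frac Lu\,e^{\lambda(u-L)},\qquad\text{where }u=\min\{\max\{w,L\},U\}.
\end{equation}
Every $c\in\C$ is $K$-good up to $L$ and has a breakpoint $T\in[L,U]$ such that
\begin{enumerate}
\item[(a)] $c(x)\asymp_Kc(L)e^{-\lambda(x-L)}$ for all reals $x\in[L,T]$;
\item[(b)] $c(z)\asymp_Kc(x)$ for all reals with $T\le x\le z\le\gamma(x)$;
\item[(c)] if $T<\infty$, then $t\mapsto c(\max\{t,T\})$ is $K$-good.
\end{enumerate}
\end{enumerate}
\end{definition}

In type \tG{} a function stays roughly constant after $L$ until it starts to grow exponentially, and then it never stops. In type \tD{} a function decays at the common rate until its breakpoint and varies slowly afterwards. The longer some member of the class decays, the more slowly all tails must vary.

\begin{theorem}\label{th:main}
There is an absolute constant $\kappa$ such that the following hold for every class $\C$ of continuous positive functions.
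\begin{enumerate}
\item If every $\C$-game has an $\alpha$-equilibrium, then $\C$ is $(2\alpha)^\kappa$-admissible.
\item If $\C$ is $K$-admissible, then in every $\C$-game every sequence of $(2K)^\kappa$-improving moves is finite. In particular, a $(2K)^\kappa$-equilibrium exists.
\end{enumerate}
\end{theorem}

We prove Part~2 now, and Part~1 in \cref{sec:nec}.

\begin{proof}[Proof of Part 2]
Here $\lesssim$ and $\asymp$ hide factors $(2K)^{O(1)}$. For a function $\gamma$ that depends on the class and a set $D$ that depends on $c$, we apply \cref{lem:pot} with $\gamma_i=\gamma(w_i)$ and
\begin{equation}\label{eq:potential}
\phi(I)=\int_{[0,w_I]\cap D}c(t)\,dt+\int_0^{\sum_{j\in I}\gamma(w_j)}c(t)\,dt.
\end{equation}
Let a player of weight $w$ join $I$. Put $x=w_I$, $z=x+w$ and $z'=\gamma(w)+\sum_{j\in I}\gamma(w_j)$. The two integrals increase by
\[
\Delta_1=\int_{[x,z]\cap D}c,\qquad\Delta_2=\int_{z'-\gamma(w)}^{z'}c.
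\]
We must show $\Delta_1+\Delta_2\asymp\gamma(w)c(z)$. For type \tP{} take $\gamma(w)=w$ and $D=\emptyset$.

\emph{Type \tG.} Take $\gamma(w)=\min\{w,L\}$ and $D=\{t\ge L:c(t)\ge Kc(L)\}$. Goodness gives $\Delta_2\asymp\gamma(w)c(z')$. If $z\le L$, then $z'=z$ and $\Delta_1=0$, and we are done. Otherwise $L\le z'\le z$, so $c(L)\lesssim c(z')\lesssim c(z)$. For $t\in D$ with $t\le z$, \eqref{eq:growth} gives $c(t)\le K2^{-\lfloor(z-t)/L\rfloor}c(z)$. Hence $\Delta_1\le K\min\{w,2L\}c(z)$, which proves the upper bound. For the lower bound,
\[
\gamma(w)c(z)\lesssim\int_{z-\gamma(w)}^zc\le\Delta_1+2K\gamma(w)c(L)\lesssim\Delta_1+\Delta_2,
\]
where the part of the integral to the left of $L$ is bounded by goodness.

\emph{Type \tD.} Take $\gamma$ from~\eqref{eq:gamma} and $D=(0,\infty)$. Since $\lambda L\ge1$, the ratio $\gamma(w)/w$ is nondecreasing and at least $1$. Thus $z'-\gamma(w)\ge x$ and $z\le z'\le\gamma(z)$.

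If $z\le T$, then $\Delta_1\asymp\gamma(w)c(z)$. For $w\le L$ this is goodness. For $w>L$, goodness on $[x,x+L]$ and (a) give $\Delta_1\asymp Lc(x+L)\asymp Le^{\lambda(w-L)}c(z)=\gamma(w)c(z)$.

If $z>T$, then $wc(z)\lesssim\Delta_1\lesssim\gamma(w)c(z)$. For $x\ge T$ this follows from (c). For $x<T$, the previous case shows that $\int_x^Tc$ lies between $(T-x)c(T)$ and $\frac{\gamma(w)}w(T-x)c(T)$, up to hidden factors, and (c) applies again.

By (a) and (b) we have $c\lesssim c(z)$ on $[z,z']$, an interval that is a single point if $z\le L$. So $\Delta_2\lesssim\Delta_1+\gamma(w)c(z)$. Finally, if $z>T$, then $c\asymp c(z)$ on $[z,z']$ by (b), and $z'-z\ge\gamma(w)-w$. Hence $\Delta_2\gtrsim(\gamma(w)-w)c(z)$, which completes the lower bound.
\end{proof}

\section{Necessity}\label{sec:nec}

Throughout this section every $\C$-game has an $\alpha$-equilibrium, $A=2\alpha$, and $c$ denotes a member of $\C$. By increasing $\alpha$ we may assume that $A$ is an integer exceeding a large absolute constant; this only affects $\kappa$. We write $X\lesssim Y$ if $X\le A^{O(1)}Y$ with an absolute exponent, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. ``Good'' means $A^{O(1)}$-good, and all types are meant with $K=A^{O(1)}$.

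\subsection{Two Obstructions}

The first obstruction rules out narrow peaks and valleys.

\begin{lemma}\label{lem:mp}
Let $0<y<z$.
\begin{enumerate}
\item If $c(y)\ge A^2c(z)$, then $c\le Ac(z)$ on $[z,z+y]$.
\item If $c(z)\ge A^2c(y)$, then $c\ge c(z)/A$ on $[z,z+y]$, and $c\le A^2c(y)$ on $[z-y,y]$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are no $t_1,t_2<t\le t_1+t_2$ with $c(t_1)\ge Ac(t)$ and $c(t)\ge Ac(t_2)$. Otherwise, let two players of weights $t-t_2$ and $t-t_1$ each choose one of two resources with cost $c$ and base load $t_1+t_2-t$ (none if this is zero). If they are apart, the first improves by a factor of at least $A$. If they are together, the second does.

If a claim about $[z,z+y]$ fails, continuity gives $t\in(z,z+y]$ with $c(t)=Ac(z)$ in Part~1, or $c(t)=c(z)/A$ in Part~2. Together with $y$ and $z$ this is a forbidden triple. Finally, if $c(t)>A^2c(y)$ for some $t\in[z-y,y]$, then Part~1 applied to $t<y$ gives $c(z)\le Ac(y)$, a contradiction.
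\end{proof}

\begin{definition}[Leverage]
Let $w>0$, $c\in\C$, $J=[x,x+\ell]$ with $x,\ell>0$, and $M=\max_{J+w}c$. We call $(c,J)$
\begin{itemize}
\item a \emph{push} for $w$ if $\min_{J+w}c\ge A\max_Jc$, and then set $f(t)=\min_{J+w}c$;
\item a \emph{pull} for $w$ if $\min_Jc\ge AM$, and then set $f(t)=\min_{[x,t]}c$.
\end{itemize}
Its \emph{value} is $\frac1M\int_Jf$. The \emph{leverage} $G(w)\in[0,\infty]$ is the supremum of the values of all pushes and pulls for $w$, or $0$ if there are none. We put $g(w)=G(w)/w$.
\end{definition}

Note that $G$ depends on the whole class. The next lemma bounds it using any one member.

\begin{lemma}[Amplification]\label{lem:amp}
Let $x,h,w,F>0$, let $m\ge1$ be an integer, and let $Y=\{x+w,\dots,x+mw\}$. Suppose that $c\ge F$ on one of the sets $Y$, $Y+h$, and $c\le F/A$ on the other. Then
\begin{equation}\label{eq:amp}
mF\,G(w)\le A^2\int_x^{x+h}p(t)\,dt,\qquad\text{where }p(t)=\max_{[t,\,x+h+mw]}c.
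\end{equation}
\end{lemma}
\begin{proof}
Suppose not. Fix a push or pull $(\hat c,[\hat x,\hat x+\ell])$ for $w$, with data $M$ and $f$, whose value violates~\eqref{eq:amp} in place of $G(w)$. For an integer $k$ put $\varepsilon=h/k$, and let
\[
p_a=p(x+a\varepsilon)\quad(1\le a\le k),\qquad f_b=f(\hat x+b\varepsilon)\quad(1\le b\le k':=\lfloor\ell/\varepsilon\rfloor).
\]
By convergence of Riemann sums we can fix $k$ and $\theta\in(0,1)$ such that
\[
r:=\frac{\theta\,mF\sum_bf_b}{A^2M\sum_ap_a}>1.
\]
We construct a $\C$-game without $\alpha$-equilibria.

\emph{Pairs.} Resources come in pairs $e^0,e^1$ with equal cost functions and equal base loads. All other players have two strategies, $0$ and $1$, and are \emph{heavy} (weight $w$) or \emph{light} (weight $\varepsilon$). Each takes part in some pairs, as a leader or as a follower. Under strategy $\sigma$ a leader uses $e^\sigma$. A follower uses $e^\sigma$ if the pair is \emph{attracting} and $e^{1-\sigma}$ if it is \emph{repelling}. A player's \emph{excess} on a pair is her current cost on it minus $\alpha$ times her cost on it after switching. In an $\alpha$-equilibrium no player has positive total excess.

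A pair of the \emph{first kind} with scale $\mu$ has cost $\mu\hat c$, base load $\hat x$, one heavy leader, and light followers $1,\dots,k'$. It is repelling for a push and attracting for a pull. The leader's excess is always at least $-\alpha\mu M$. Suppose that the leader and all followers $b'>b$ play $\sigma$, and follower $b$ does not. Then $b$ pays at least $\mu f_b$; for a pull this is because her load lies in $[\hat x,\hat x+b\varepsilon]$. After switching she pays at most $\mu f_b/A$. So her excess is at least $\mu f_b/2$.

A pair of the \emph{second kind} with scale $\mu$ has cost $\mu c$, base load $x$, light leaders $1,\dots,k$, and $m$ heavy followers. It is repelling if $c\ge F$ on $Y+h$, and attracting otherwise. If all leaders play $\sigma$, a follower who does not has excess at least $\mu F/2$. If all leaders $a'<a$ play $\sigma$ and leader $a$ does not, her load after switching is at least $x+a\varepsilon$. So her excess is at least $-\alpha\mu p_a$.

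\emph{Units.} A unit from a heavy player $i$ to a set $V$ of $m$ other heavy players has a parameter $\mu>0$ and new light players $(a,b)$, for $1\le a\le k$ and $1\le b\le k'$. For each $a$ it has a pair of the first kind with scale $\mu p_a$, leader $i$ and followers $(a,\cdot)$. For each $b$ it has a pair of the second kind with scale $\theta\mu f_b/A$, leaders $(\cdot,b)$ and followers $V$.

In an $\alpha$-equilibrium all these light players agree with $i$. Otherwise take a disagreeing $(a,b)$ with $a-b$ minimal. Both estimates above apply to her, so her total excess is at least $(1-\theta)\mu p_af_b/2>0$.

Call $\pi=\alpha\mu M\sum_ap_a$ the \emph{price} of the unit; it can be any positive number. In an $\alpha$-equilibrium the unit contributes at least $-\pi$ to the excess of $i$. To each member of $V$ who disagrees with $i$ it contributes at least
\[
\frac{\theta\mu F}{2A}\sum_bf_b=\frac{r\pi}m.
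\]

\emph{The game.} Choose $1<\rho<r$ and $n\ge2$ with $\rho^n>m$. Take disjoint sets $V_1,\dots,V_n$ of $m$ heavy players each, and fix $i_0\in V_n$. Add a unit of price $1$ from $i_0$ to $V_1$. For $1\le j<n$, add a unit of price $\rho^j/m$ from each member of $V_j$ to $V_{j+1}$. In the units entering $V_n$, and only there, interchange the roles of the two strategies of $i_0$.

Suppose $i_0$ plays $\sigma$ in an $\alpha$-equilibrium. The units entering $V_j$ have total price $\rho^{j-1}$. By induction on $j<n$, all of $V_j$ play $\sigma$, since a member who does not has excess at least $(r\rho^{j-1}-\rho^j)/m>0$. Because of the interchange, $i_0$ then counts as disagreeing in all units entering $V_n$. Her excess is at least $r\rho^{n-1}/m-1>0$, a contradiction.
\end{proof}

We often use the following special case. Let $J=[x,x+\ell]$, and suppose that $c\ge F$ on one of $J$, $J+h$, and $c\le F/A$ on the other. Taking $m=\lfloor\ell/w\rfloor\ge\ell/(2w)$ gives
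\begin{equation}\label{eq:amp2}
g(w)\le2A^2\cdot\frac h\ell\cdot\frac{\max_{[x,x+h+\ell]}c}F\qquad\text{for all }w\le\ell.
\end{equation}

\subsection{Rises and Exponential Growth}

A \emph{rise} of $c$ is a pair $0<y<z\le3y/2$ with $c(z)\ge A^4c(y)$. Its \emph{width} is $z-y$. It is \emph{steep} if its width is at most $y/A^8$.

\begin{lemma}\label{lem:rise}
If $c$ has a rise $(y,z)$ of width $h$, then $G(w)\le A^2h$ for all $w\le y/2$. If the rise is steep, then $c$ is unbounded on $[y,\infty)$ and $0<\sup_wG(w)\le A^9h$.
\end{lemma}
\begin{proof}
For the first claim we may assume that $z$ maximizes $c$ on $[y,z]$. By \cref{lem:mp} it then maximizes $c$ on $[y/2,z]$. Apply~\eqref{eq:amp} with $m=1$, $x=y-w$ and $F=c(z)$.

For the second claim put $\ell=A^7h\le y/A$. Let $(y',z')$ be any rise of $c$ with $y'\ge y$ and width at most $\ell$. By \cref{lem:mp}, $c\le c(z')/A^2$ on $[y'-\ell,y']$ and $c\ge c(z')/A$ on $[z',z'+\ell]$. This is a push for $w=z'-y'+\ell\le y/2$, so
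\[
\frac{\ell\,c(z')}{A\max_{[z',z'+\ell]}c}\le G(w)\le A^2h.
\]
Hence another rise of width at most $\ell$ starts at $z'$. Iterating, we get consecutive rises along which $c$ tends to infinity. By continuity their locations also tend to infinity, so the first claim gives $G(w)\le A^2\ell$ for every $w$. The pushes show that $\sup G>0$.
\end{proof}

Set $\Gamma=\sup_wG(w)$ if some member of $\C$ has a steep rise, and $\Gamma=\infty$ otherwise. By \cref{lem:rise}, no rise starting at $y$ has width at most $A^{-10}\min\{y,\Gamma\}$. Therefore, with $\delta(y)=A^{-11}\min\{y,\Gamma\}$, every $c\in\C$ satisfies
\begin{equation}\label{eq:local}
c\le A^4c(y)\ \text{ on }[y,y+\delta(y)],\qquad c\ge c(y)/A^4\ \text{ on }[y-\delta(y),y].
\end{equation}

\begin{lemma}\label{lem:two}
Let $0<y<z$.
\begin{enumerate}
\item If $0<\ell\le\delta(y)$, then $\ell\,c(y)\le A^9\bigl(\ell+G(z-y+\ell)\bigr)c(z)$.
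\item If $c(z)\ge A^9c(y)$, then $g(w)\le2A^6(z-y)/\delta(y)$ for all $w\le\delta(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Part~1 we may assume $c(y)\ge A^9c(z)$. By~\eqref{eq:local}, the interval $[y-\ell,y]$ then gives a pull for $z-y+\ell$ of value at least $\ell c(y)/(A^8c(z))$.

In Part~2 we may take $z$ to be the first point after $y$ with $c(z)=A^9c(y)$. Then $c\le A^4c(y)$ on $[y,y+\delta(y)]$ and $c\ge A^5c(y)$ on $[z-\delta(y),z]$. Apply~\eqref{eq:amp2}.
\end{proof}

\begin{lemma}\label{lem:hardy}
Let $0<L\le\Gamma$, where $L=\infty$ is allowed, and $P\ge1$. If $g(w)\le P$ for all $w\le L$, then every $c\in\C$ is $(AP)^{O(1)}$-good up to $L$.
\end{lemma}
\begin{proof}
The lower bound in~\eqref{eq:good} follows from~\eqref{eq:local}, since $\delta(x+w)\ge A^{-11}w$. For the upper bound fix $x\ge0$, and put $\psi(s)=s\,c(x+s)$ and $Q=2A^{20}P$. \Cref{lem:two}(1) with $\ell=A^{-11}s$ gives
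\[
\psi(s)\le Q\psi(s')\qquad(0<s\le s'\le L).
\]
We claim that $\psi(s)\le\psi(s')/2$ if $\ln(s'/s)\ge Q^2$. Otherwise $\psi\ge\psi(s')/(2Q)$ on $[s,s']$. Take $J=[x+s,x+s'/Q^2]$ and $w'=s'-s$. By~\eqref{eq:local}, $c\le A^4c(x+s')$ on $J+w'$. For $x+t\in J$ we have
\[
\min_{[x+s,x+t]}c\ \ge\ \frac{s'c(x+s')}{2Qt}\ \ge\ \frac Q2\,c(x+s').
\]
So $J$ gives a pull for $w'$ of value at least $\frac{s'}{2QA^4}(Q^2-2\ln Q)>Ps'$, a contradiction.

It follows that $\psi\le Q2^{-j}\psi(w)$ on $[we^{-(j+1)Q^2},we^{-jQ^2}]$ for $j\ge0$ and $w\le L$. Summing over $j$ yields $\int_x^{x+w}c=\int_0^w\psi(s)\frac{ds}s\le2Q^3\,w\,c(x+w)$.
\end{proof}

\begin{lemma}\label{lem:plus}
If some member of $\C$ has a steep rise, then $\C$ is of type \tG.
\end{lemma}
\begin{proof}
\Cref{lem:two}(1) with $\ell=A^{-11}\Gamma$ gives
\begin{equation}\label{eq:mono}
c(y)\le A^{21}c(z)\qquad(\Gamma\le y\le z).
\end{equation}
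Put $L=A^{43}\Gamma$, and suppose $z\ge L$ and $c(z)\ge A^{43}c(L)$. By~\eqref{eq:mono}, the interval $[L/2,L]$ gives a push for $z-L/2$ of value at least $\frac L2A^{-42}c(z)/c(z+L)$. This value is at most $\Gamma$, so $c(z+L)\ge\frac A2c(z)$. We have proved~\eqref{eq:growth}.

A function with a steep rise is unbounded at infinity, so it has such a point $z$. For it, $c(z+10L)\ge A^9c(z)$. \Cref{lem:two}(2) gives $g(w)\lesssim1$ for $w\le A^{-11}\Gamma$, and for larger $w$ we have $g(w)\le\Gamma/w\le A^{11}$. By \cref{lem:hardy} all members of $\C$ are good up to $\Gamma$. This extends to $\Gamma<w\le L$: for the lower bound use the last subinterval of length $\Gamma$, and for the upper bound use the first one together with~\eqref{eq:mono}.
\end{proof}

\subsection{Exponential Decay}

From now on no member of $\C$ has a steep rise, so $\delta(y)=A^{-11}y$. Put $B=A^{37}$ and $q=B^4$, and call a weight $v$ \emph{strong} if $g(v)\ge B^{14}$. If there is no strong weight, $\C$ is of type \tP{} by \cref{lem:hardy}. So assume that there is one. We first show that beyond a strong weight costs can rise only slowly, and that once they stop falling quickly they can fall only slowly.

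\begin{lemma}\label{lem:slowrise}
Let $v$ be strong and $2v\le y\le z$. If $z\le y\,g(w)/B$ for some $w\le y$, then $c(z)\le Bc(y)$. In particular this holds if $z\le B^{13}y$.
\end{lemma}
\begin{proof}
Suppose first that $c(t')\ge A^9c(t)$ with $2v\le t<t'\le3t/2$. If $v\le\delta(t)$, then $g(v)\le A^{17}$ by \cref{lem:two}(2). Otherwise $g(v)\le A^{13}$ by \cref{lem:rise}. Both are impossible. Hence $c(t')\le A^{18}c(t)$ whenever $2v\le t\le t'\le2t$.

Now let $z_0$ be the first point after $y$ with $c(z_0)=Bc(y)$, if there is one. Then $z_0>4y$. Moreover $c\le A^{18}c(y)$ on $[y,2y]$ and $c\ge A^{19}c(y)$ on $[z_0-y,z_0]$. By~\eqref{eq:amp2}, $g(w)\le2A^{20}z_0/y<Bz_0/y$. So $z<z_0$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $v$ be strong, $y\ge2v$, $R\ge1$ and $0<w\le\min\{\ell,y\}$. If $c(y)\le Rc(y+\ell)$, then
\[
c(y+\ell)\le B^3c(y+h)\qquad\text{whenever }\ \ell\le h\le\min\{\ell,y\}\,\frac{g(w)}{RB^3}.
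\]
\end{lemma}
\begin{proof}
The range of $h$ implies $g(w)\ge B^3$ and $y+h+\ell\le y\,g(w)/B$. By \cref{lem:slowrise}, $c(t')\le Bc(t)$ for $y\le t\le t'\le y+h+\ell$. Put $F=c(y+\ell)/B$. Then $c\ge F$ on $J=[y,y+\ell]$, and $c\le RB^2F$ on $[y,y+h+\ell]$. If the claim fails, then $c\le F/B$ on $J+h$. Now~\eqref{eq:amp2} gives $g(w)\le2A^2RB^2h/\ell<RB^3h/\ell$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:iterate}
Let $v$ be strong, $T\ge2v$ and $c(T)\le B^3c(T+v)$. Then
\begin{align}
c(T)&\le B^7c(T+s)&&(0\le s\le qv),\label{eq:start}\\
c(T+s)&\le B^8(s'/s)^{3/4}\,c(T+s')&&(0<s\le s').\label{eq:power}
\end{align}
\end{lemma}
\begin{proof}
Let $t_0=T$ and $t_k=T+q^{k-1}v$ for $k\ge1$. We have $c(t_k)\le B^3c(t_{k+1})$ for all $k$, by induction. For the inductive step apply \cref{lem:flat} with $w=v$, $R=B^3$, $y=t_k$, $\ell=t_{k+1}-t_k$ and $h=t_{k+2}-t_k$. This is allowed because $h\le q^2\min\{\ell,y\}$ and $g(v)\ge q^2B^6$.

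By \cref{lem:slowrise}, $c(t_2)\le Bc(T+s)$ for $s\le qv$, which gives~\eqref{eq:start}. The same lemma gives $c(t_{k+1})/B\le c\le Bc(t_k)$ on $[t_k,t_{k+1}]$. Choose $j\le k$ with $T+s\in[t_j,t_{j+1}]$ and $T+s'\in[t_k,t_{k+1}]$. Then $c(T+s)\le B^{2+3(k-j+1)}c(T+s')$ and $q^{k-j-1}\le s'/s$, which gives~\eqref{eq:power}.
\end{proof}

\begin{lemma}\label{lem:inf}
The infimum of the strong weights is positive.
\end{lemma}
\begin{proof}
Otherwise, by continuity, \cref{lem:iterate} applies to every $c$ at every point $T=x>0$. Integrating~\eqref{eq:power} gives $\int_x^{x+w}c\le4B^8w\,c(x+w)$. In any push or pull the intervals $J$ and $J+w$ are disjoint, so $J\subseteq[x,x+w]$. Thus pulls have value at most $4B^8w$ and pushes at most $w$. Then no weight is strong, contrary to our assumption.
\end{proof}

Fix a strong $v$ such that no $w\le v/2$ is strong. By \cref{lem:hardy} every $c$ is good up to $v/2$. For $v/4\le t\le t'\le t+v/4$ this gives $v\,c(t)\lesssim\int_{t-v/4}^{t'}c\lesssim v\,c(t')$. Chaining this, $c(t)\lesssim c(t')$ for $v/4\le t\le t'\le t+kv$, where $k$ is any absolute constant. Goodness then extends to $kv$ as at the end of \cref{lem:plus}. Together with \cref{lem:slowrise}, for every absolute constant $k$,
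\begin{equation}\label{eq:reg}
c\text{ is good up to }kv,\qquad c(t)\asymp c(t')\ \text{ for }t,t'\ge2v\text{ with }|t-t'|\le kv.
\end{equation}

Let $n_c$ be the least integer $n\ge2$ with $c(nv)\le B^3c((n+1)v)$, or $\infty$ if there is none, and let $T_c=n_cv$. Before $T_c$, the decay of $c$ is dictated by the leverage.

\begin{lemma}\label{lem:head}
If $i\ge2$ and $k\ge1$ are integers with $i+k<n_c$, then $G(kv)\asymp v\,c(iv)/c((i+k)v)$.
\end{lemma}
\begin{proof}
By \cref{lem:slowrise}, $c((j+1)v)/B\le c\le Bc(jv)$ on $[jv,(j+1)v]$ for $j\ge2$. Also $c(jv)>B^3c((j+1)v)$ for $2\le j<n_c$. The upper bound is therefore~\eqref{eq:amp} with $m=1$, $x=iv$, $w=kv$ and $h=v$. For $k\ge2$, the interval $[iv,(i+1)v]$ gives a pull for $kv$ of value at least $v\,c((i+1)v)/(B^2c((i+k)v))$. For $k=1$ we have $G(v)\ge v$. In both cases~\eqref{eq:reg} completes the lower bound.
\end{proof}

After $T_c$, the leverage limits how fast $c$ can vary.

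\begin{lemma}\label{lem:tail}
There is an absolute constant $k_1$ such that, for all reals $T_c\le y\le z$:
\begin{enumerate}
\item $c(y)\lesssim(z/y)^{3/4}c(z)$;
\item $c(y)\asymp c(z)$ if $z\le y\,g(w)/A^{k_1}$ for some $w\le y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $n=n_c$ and $T=T_c$. We first show that $c\asymp c(T)$ on $[T,2T]$. The upper bound is \cref{lem:slowrise}, and for $n\le q$ the lower bound is~\eqref{eq:start}.

Let $n>q$. Put $w=(n-3)v$, $x=(A+3)v$ and $F=c(x+w)=c(T+Av)$. Then $F\gtrsim c(T)$ by~\eqref{eq:start}, so \cref{lem:head} and~\eqref{eq:reg} give $F\,G(w)\gtrsim v\,c(2v)$. Suppose that $c(2T+Av)\le F/A$, and apply~\eqref{eq:amp} with $m=1$ and $h=T$. By \cref{lem:slowrise}, $p\le Bc(iv)$ on $[iv,(i+1)v]$ for $i<n$, and $p\le Bc(T)$ to the right of $T$. Since $c(iv)\le B^{-3(i-2)}c(2v)$ for $i\le n$,
\[
F\,G(w)\le A^2B\,v\,c(2v)\Bigl(\sum_{i\ge A+3}B^{-3(i-2)}+nB^{-3(n-2)}\Bigr)\le B^{-A}\,v\,c(2v).
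\]
This is a contradiction because $A$ is large. Hence $c(2T+Av)\gtrsim c(T)$, and \cref{lem:slowrise} gives $c\gtrsim c(T)$ on $[T,2T]$.

Part~1 follows from~\eqref{eq:power} when $y\ge2T$, and extends to $y\ge T$ by what we just proved. In particular $c(y)\le Rc(2y)$ with $R=A^{O(1)}$. Take $A^{k_1}\ge RB^3$. In Part~2 the upper bound on $c(z)$ is \cref{lem:slowrise}. The lower bound is Part~1 if $z\le2y$, and \cref{lem:flat} with $\ell=y$ and $h=z-y$ otherwise.
\end{proof}

The next lemma completes the proof of \cref{th:main}.

\begin{lemma}\label{lem:minus}
The class $\C$ is of type \tP{} or \tD. If $n_c=2$ for all $c\in\C$, it is of type \tP.
\end{lemma}
\begin{proof}
We start with an observation. If $T\ge\max\{2v,T_c-3v\}$ is finite, then $\tilde c(t)=c(\max\{t,T\})$ is good. Indeed, by \cref{lem:tail}(1) and~\eqref{eq:reg}, $\tilde c(t)\lesssim(z/t)^{3/4}\tilde c(z)$ for all $0<t\le z$, and $\int_x^z(z/t)^{3/4}dt\le4(z-x)$. The lower bound holds since $\tilde c\ge\tilde c(z)/B$ on $[z/2,z]$.

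Let $\bar n=\sup_cn_c-3$. If $\bar n\ge1$, put $d_k=\ln(G(kv)/v)$ for integers $1\le k\le\bar n$. For $j+k\le\bar n$ choose $c$ with $n_c>2+j+k$, and apply \cref{lem:head} to the three ratios among $c(2v)$, $c((2+j)v)$ and $c((2+j+k)v)$. This gives $|d_{j+k}-d_j-d_k|=O(\ln A)$. By \cref{lem:hyers} in the appendix there is a real $\lambda$ with
\begin{equation}\label{eq:exp}
G(kv)\asymp v\,e^{\lambda kv}\qquad(1\le k\le\bar n).
\end{equation}
\Cref{lem:head} and~\eqref{eq:reg} also give $e^{\lambda v}\lesssim1$ and $G(kv)\gtrsim vB^{3k}$ for $k\le\bar n$. So $e^{\lambda v}\ge B$ once $\bar n$ exceeds an absolute constant. We can therefore fix an absolute integer $k_2\ge2$ such that, with $L=k_2v$, the condition $\bar n\ge k_2$ implies $e^{\lambda v}\ge B$ and
\begin{equation}\label{eq:room}
G(kv)\ge A^{k_1}L\,e^{\lambda((k+1)v-L)}\qquad(1\le k\le\bar n).
\end{equation}
This is possible because the right side is at most $A^{k_1}k_2B^{1-k_2}\cdot v\,e^{\lambda kv}$.

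Suppose $\bar n<k_2$, and take $T=L$. Every $c$ is good up to $L$ by~\eqref{eq:reg}, and $\tilde c$ is good. Since $\int_x^Lc\asymp\int_x^L\tilde c$ for $x<L$, every $c$ is good. So $\C$ is of type \tP.

Suppose $\bar n\ge k_2$. Then $\lambda L\ge1$. Put $U=\bar nv$, define $\gamma$ by~\eqref{eq:gamma}, and give $c$ the breakpoint $T=\min\{\max\{T_c,L\},U\}$. Note that $T\ge T_c-3v$. Goodness up to $L$ is~\eqref{eq:reg}, and (c) is our observation. Property (a) is trivial if $T=L$. Otherwise $T\le T_c$, and (a) follows from \cref{lem:head} and~\eqref{eq:exp} at the multiples of $v$ below $T_c$, and from~\eqref{eq:reg} and $e^{\lambda v}\lesssim1$ at the remaining points.

For (b), let $y\ge T$, $u=\min\{y,U\}$ and $k=\lfloor u/v\rfloor$. Then $kv\le y$, and~\eqref{eq:room} gives $g(kv)\ge A^{k_1}\gamma(y)/y$. If $y\ge T_c$, \cref{lem:tail}(2) shows $c\asymp c(y)$ on $[y,\gamma(y)]$. If $T\le y<T_c$, the same follows from the case $y=T_c$, because $c\asymp c(T_c)$ on $[T,T_c]$ and $\gamma(y)\le\gamma(T_c)$.
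\end{proof}

\section{Applications}

\subsection{Finite Mixtures of Cost Functions}

\begin{theorem}\label{th:finite}
Let $\C$ be a finite class of continuous positive functions, and write $\bar c(x)=\int_0^xc$. There is an $\alpha$ such that every $\C$-game has an $\alpha$-equilibrium if and only if $\bar c(x)=\Theta(xc(x))$ as $x\to0$ for all $c\in\C$, and one of the following holds as $x\to\infty$:
\begin{enumerate}
\item[(i)] every $c\in\C$ satisfies $\bar c(x)=\Theta(xc(x))$;
\item[(ii)] every $c\in\C$ satisfies $\bar c(x)=\Theta(c(x))$ or $c(x)=\Theta(1)$;
\item[(iii)] there is $\lambda>0$ such that every $c\in\C$ satisfies $c(x)=\Theta(e^{-\lambda x})$ or $\max_{[x,e^x]}c=O(\min_{[x,e^x]}c)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \cref{th:main} we must compare these conditions with admissibility. Constants may now depend on $\C$.

Let $\C$ be admissible. Goodness up to $L$ gives the condition at $0$, and type \tP{} gives (i). In type \tG, a function that never reaches $Kc(L)$ after $L$ is $\Theta(1)$. Any other tends to infinity, so eventually it at least doubles in each step of length $L$; with goodness up to $L$ this gives $\bar c=\Theta(c)$. In type \tD, if all breakpoints are finite, then (c) gives (i). Otherwise $U=\infty$, so $\gamma(\gamma(x))\ge e^x$ for large $x$, and (a) and (b) give (iii).

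For the converse, note that where $\bar c=\Theta(xc)$ we have $(\ln\bar c)'=\Theta(1/x)$. There $\bar c$, and hence $c$, varies by a bounded factor on $[x/2,x]$. So the condition at $0$ and continuity give~\eqref{eq:good} for all intervals within any fixed bounded range. If $c$ also satisfies the estimate in (i), it is good. Thus (i) implies type \tP.

If $\bar c=\Theta(c)$, then $(\ln\bar c)'=\Theta(1)$ for large $x$. There $c$ varies by a bounded factor on intervals of bounded length, and~\eqref{eq:growth} holds once $L$ and then $K$ are large. Functions that are $\Theta(1)$ satisfy~\eqref{eq:growth} for large $K$. Thus (ii) implies type \tG.

Under (iii) take $L=1/\lambda$ and $U=\infty$, with $T=\infty$ for the exponential functions and $T=L$ for the others. For the latter, (b) holds because $\gamma(x)\le e^{e^x}$ for large $x$. They are $\Theta(c(x))$ on $[\ln x,x]$ and at most $2^{O(\log^*x)}c(x)$ on $[1,\ln x]$. Hence $\bar c=\Theta(xc)$, which gives (c). So $\C$ is of type \tD.
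\end{proof}

\subsection{Price of Stability}

By~\cite[Theorem~1]{GP20}, if all members of $\C$ are $K$-good, then every $\C$-game has a $(K^2,K^2)$-equilibrium. That theorem has the following converse.

\begin{theorem}\label{th:pos}
Let $\C$ be a class of continuous positive functions. If every $\C$-game has an $(\alpha,\beta)$-equilibrium, then every $c\in\C$ is $(2\alpha\beta)^{O(1)}$-good, with an absolute exponent.
\end{theorem}
\begin{proof}
Replacing $\alpha$ by $\alpha\beta$, assume $\beta\le\alpha$, and use the notation of \cref{sec:nec}. For $y<z$, let a player of weight $z-y$ choose between a private resource and a resource with cost $c$ and base load $y$.

If the private resource costs her $Ac(z)$, she avoids it in the only $\alpha$-equilibrium, whose social cost is $zc(z)$. The other outcome costs $yc(y)+A(z-y)c(z)$. For a steep rise this would be at most $(A^{-4}+A^{-7})zc(z)<zc(z)/\beta$. So there is no steep rise.

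If the private resource costs her $c(z)/A$, she uses it in the only $\alpha$-equilibrium. Hence $yc(y)\le\beta zc(z)$. So either there is no strong weight, or $n_c=2$ for all $c$. By \cref{lem:hardy,lem:minus}, $\C$ is of type \tP.
\end{proof}

\subsection{Scale-Invariant Classes}

Call $\C$ \emph{scale-invariant} if it contains $x\mapsto c(tx)$ for all $c\in\C$ and $t>0$. Examples are the nonzero polynomials of bounded degree with nonnegative coefficients, and the positive concave functions. For such classes, approximate stability alone already implies approximate efficiency.

\begin{theorem}\label{th:scale}
Let $\C$ be a scale-invariant class of continuous positive functions. If every $\C$-game has an $\alpha$-equilibrium, then all members of $\C$ are $K$-good with $K=(2\alpha)^{O(1)}$, and every $\C$-game has a $(K^2,K^2)$-equilibrium.
\end{theorem}
\begin{proof}
Scale invariance gives $G(tw)=tG(w)$, so $g$ is constant. Then $G$ cannot be both bounded and nonzero, so there is no steep rise by \cref{lem:rise}. If one weight were strong, all would be, contradicting \cref{lem:inf}. Hence \cref{lem:hardy} applies with $L=\infty$. The last claim follows from~\cite[Theorem~1]{GP20}.
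\end{proof}

\appendix
\section{Technical Lemmas}

The following finite form of Hyers' theorem~\cite{Hye41} is standard; we include a proof for completeness.

\begin{lemma}\label{lem:hyers}
Let $n$ be a positive integer or $\infty$, and let $\eta\ge0$. Suppose the reals $d_k$, indexed by the integers $1\le k\le n$, satisfy $|d_{j+k}-d_j-d_k|\le\eta$ whenever $j+k\le n$. Then there is a real $\tau$ with $|d_k-\tau k|\le3\eta$ for all $k$.
\end{lemma}
\begin{proof}
For finite $n$, take $\tau=d_n/n$ and subtract $\tau k$ from $d_k$, so that $d_n=0$. Let $\mu=|d_k|$ be maximal. If $k=n$, then $\mu=0$. If $2k\le n$, then $\mu\ge|d_{2k}|\ge2\mu-\eta$. Otherwise $|d_{n-k}|\ge\mu-\eta$, and so $\mu\ge|d_{2(n-k)}|\ge2\mu-3\eta$. In every case $\mu\le3\eta$. For $n=\infty$, the slopes obtained for the finite initial segments lie within $3\eta$ of $d_1$, and any limit point of them works.
\end{proof}

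\end{document}
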